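\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exact Stability Condition and Sharp Input-Output Gains for {\sc NAIS-Net}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A NAIS-Net block unrolls the system $x(k+1)=x(k)+h\sigma(Ax(k)+Bu+b)$. Ciccone et al.\ derive its input-output stability from a spectral radius bound on the one-step Jacobian. We show that this bound is not sufficient, and replace it by a condition that is \emph{necessary and sufficient} when the input may be perturbed differently at each stage. Under the new condition ReLU blocks also converge geometrically to an equilibrium. We then determine the worst-case gain of the fully-connected implementation with width $n$ and stability margin $\epsilon$. For constant inputs it is at most $2\|B\|/\epsilon$ at every depth, and the constant $2$ is optimal. For stage-dependent perturbations of the pre-activations, bounded entrywise, it is at most $2\sqrt n\,\epsilon^{-1}(1+1/(n\epsilon^2))^{n/4}$. The exponent $n/4$ is asymptotically exact when $n\epsilon^2$ tends to $0$ or to $\infty$, and has the right order in between.
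\end{abstract}

\section{Introduction}

A residual block with shared weights can be unrolled to any depth, so its sensitivity to the input should be bounded independently of depth. The NAIS-Net of Ciccone, Gallieri, Masci, Osendorfer and Gomez~\cite{nais} was designed for this purpose. Their main theorem assumes that the Jacobian has spectral radius below one wherever no unit is saturated. It asserts geometric convergence and a linear input-output gain for $\tanh$, and incremental practical stability for ReLU. The existence of a ReLU steady state is left undecided. Their supplementary material extends the claims to inputs that vary during the unroll.

The difficulty is that units switch on and off. The block then applies a product of different Jacobians, and the spectral radii of the factors do not control the product. In fact the theorem of~\cite{nais} fails as stated. This paper corrects and strengthens it in three ways.
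\begin{itemize}
\item Theorem~\ref{th:main} characterizes the matrices $A$ for which the block is incrementally stable under stage-dependent perturbations. Its bound holds for every nondecreasing $1$-Lipschitz activation, with a gain that does not depend on a saturation level. It also gives convergence for ReLU.
\item Theorem~\ref{th:fc} bounds the gain for symmetric $A$ by a determinant. For the fully-connected weights of~\cite{nais}, the bound grows only like $\sqrt n$ when the margin is fixed.
\item Theorems~\ref{th:sharp} and~\ref{th:two} give matching lower bounds, for varying and for constant inputs.
\end{itemize}
Section~\ref{sec:bg} reviews earlier work, and Sections~\ref{sec:stab}--\ref{sec:worst} state the results. The proofs are in the supplementary material.

\section{Background and Related Work}\label{sec:bg}

Residual layers that perform a gradient step on a convex potential are nonexpansive~\cite{meunier,sherry}. We use this observation for the initial state and for constant inputs. If a new perturbation enters at each stage, it only gives a bound that grows linearly with depth. Recent incremental analyses of recurrent networks and neural feedback loops give sufficient conditions of contraction or dissipativity type~\cite{decarli,wang}. A ReLU block is not a strict contraction, since it can have a continuum of equilibria.

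For symmetric $A$, the difference of two trajectories moves by relaxed projections onto perturbed hyperplanes. Orbits of projections onto finitely many affine subspaces are bounded, by Aharoni, Duchet and Wajnryb~\cite{adw} and Meshulam~\cite{meshulam}. Bauschke and Tung~\cite{bt1,bt2} recently extended this to polyhedra and to Hilbert spaces, and G\"unt\"urk and Thao~\cite{gt} bound the length of unperturbed orbits.

The closest quantitative results concern the Lipschitz constant of the polyhedral Skorokhod map~\cite{di}, a continuous-time relative of the ReLU block. Krej\v{c}\'{\i}~\cite{krejci}, following Lovicar, bounds it by a recursion of the same form as our Eq.~\eqref{eq:rec}, with the worst angle used at every step. Zheng and Lamperski~\cite[Theorem 9]{zl} obtain $1+6\alpha^{-r/2}$, where $r$ is the rank of the constraints and $\alpha\le1/2$. Both bounds are exponential in the dimension. Our argument treats explicit, simultaneous updates and keeps the product of the actual angles, which removes the exponential dependence on the width for NAIS-Net. We know of no earlier lower bound that matches such an estimate in the constant of the exponent.

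Theorem~\ref{th:main} adapts established tools for matrix products. The path-length norm comes from the theory of paracontractions~\cite{veb}, which was applied to Skorokhod maps in~\cite{kv}. Cutting a product into rounds is standard for desynchronized systems~\cite{akkk}. The passage from spectral radii to norms is a theorem of Shih, Wu and Pang~\cite{swp}.

\section{Non-Autonomous Blocks and Their Stability}\label{sec:stab}

\paragraph{The NAIS-Net Layer.}
Let $A\in\R^{n\times n}$ and $h>0$. We study
\begin{equation}\label{eq:net}
x(k+1)=x(k)+h\sigma\big(Ax(k)+v(k)\big)
\end{equation}
and call $v$ the \emph{drive}. A constant input gives $v=Bu+b$. Noisy inputs, or untied $B(k)$ and $b(k)$, give a varying drive. The activation acts entrywise and is \emph{admissible}, meaning nondecreasing and $1$-Lipschitz. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $z_+=\max(z,0)$.

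Let $\D$ and $\D_{01}$ be the sets of diagonal matrices with diagonal entries in $[0,1]$ and in $\{0,1\}$, respectively. Unit $i$ is \emph{active} in $D$ if $D_{ii}\neq0$. For two trajectories put
\[
e=x-\bar x,\qquad w=v-\bar v,\qquad \mu=\sup_k\|w(k)\|_\infty<\infty .
\]
The difference quotients of $\sigma$ form matrices $D_k\in\D$ such that
\begin{equation}\label{eq:diff}
e(k+1)=J(D_k)e(k)+hD_kw(k),\qquad J(D)=I+hDA.
\end{equation}
The \emph{gain} $\Gamma\in(0,\infty]$ is the supremum of $\|e(k)\|$ over all $k$ and all solutions of Eq.~\eqref{eq:diff} with $e(0)=0$, $\mu\le1$ and arbitrary $D_t\in\D$.

\paragraph{The One-Step Condition.}
In this notation the hypothesis of~\cite{nais} is as follows.
\begin{condition}\label{c:old}
For each $\underline\sigma>0$, the spectral radius $\rho(J(D))$ is at most some $\bar\rho<1$ on the slope matrices $D$ of the activation with all $D_{ii}\ge\underline\sigma$.
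\end{condition}
Three examples show why both the hypothesis and the conclusion must change.
\begin{enumerate}
\item For ReLU, Condition~\ref{c:old} only says that $\rho(I+hA)<1$. Take $h=1$, $v=0$ and $A=\left(\begin{smallmatrix}1&2\\-2&-3\end{smallmatrix}\right)$. Then $I+A$ is nilpotent, but $x(k)=(2^k,0)$ and $\bar x(k)=0$ are both trajectories. This contradicts the ReLU part of \cite[Theorem 1]{nais}.
\item For $\tanh$, each coordinate moves by at most $h$ per step. No geometric rate of convergence can therefore be uniform over all initial states.
\item Take $h=1$ and $A=-\frac12\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$. If $D\in\D$ is invertible, then $0<\operatorname{tr}J(D)<1+\det J(D)<2$, so Condition~\ref{c:old} holds for $\tanh$. Also $\|J(D)\|_\infty=1$ on $\D$. However, activating only unit~1 for a long time, and then only unit~2, approximates the map $(e_1,e_2)\mapsto(-e_2,-e_2)$. This map has eigenvalue $-1$, so $\Gamma=\infty$ by Theorem~\ref{th:main} below.
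\end{enumerate}

\paragraph{Stability Analysis.}
The correct condition bounds the spectral radius of products, restricted to the units that have been active.

\begin{condition}\label{c:new}
There is $\bar\rho<1$ such that
\[
\rho\Big(\big[J(D_k)\cdots J(D_1)\big]_{SS}\Big)\le\bar\rho
\]
for all $k\geq1$ and all $D_1,\dots,D_k\in\D_{01}$, not all zero. Here $S$ is the set of units that are active in at least one $D_t$, and $[\cdot]_{SS}$ is the principal submatrix.
\end{condition}

\begin{theorem}[Exact stability condition]\label{th:main}
The following are equivalent.
\begin{itemize}
\item[(a)] Condition~\ref{c:new} holds.
\item[(b)] $\Gamma<\infty$.
\item[(c)] There are a nondecreasing $\gamma:[0,\infty)\to[0,\infty)$ and $\zeta<\infty$ such that the ReLU block satisfies $\|e(k)\|\le\gamma(\mu)+\zeta$ for all $k$ and all pairs of drives, when $x(0)=\bar x(0)=0$.
\end{itemize}
For ReLU and for $\tanh$, $\Gamma$ is exactly the best constant in $\|e(k)\|\le\Gamma\mu$ for zero initial states.

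If (a)--(c) hold, then $A$ is invertible, and there is a norm with $\|e\|/\Gamma\le\|e\|_*\le\|e\|_\infty/h$ for which the following hold.
\begin{enumerate}
\item For every admissible activation, and all drives and initial states,
\begin{equation}\label{eq:max}
\|e(k)\|_*\le\max\{\|e(0)\|_*,\ \mu\}.
\end{equation}
\item For ReLU and a constant drive, $x(k)$ converges to an equilibrium $x_\infty$. There are $C$ and $\theta<1$, depending only on $A$ and $h$, such that
\[
\|x(k)-x_\infty\|\le C\theta^k\|(Ax(0)+v)_+\|.
\]
\item For $\tanh$, let $\bar v$ be constant and $\bar x=-A^{-1}\bar v$. Under the drive $\bar v+w(k)$,
\[
\|x(k)-\bar x\|_*\le\Big(1-\frac{h}{\Gamma(1+r)}\Big)^k\|x(0)-\bar x\|_*+\mu,
\]
where $r=\mu+\Gamma\|A\|\max\{\|x(0)-\bar x\|_*,\mu\}$. In particular, $\bar x$ is globally asymptotically stable when $w=0$.
\end{enumerate}
\end{theorem}

In the ReLU bound stated in~\cite{nais}, the initial distance has coefficient $\bar\rho^k+1/(1-\bar\rho)$. In Eq.~\eqref{eq:max} it has coefficient $1$. This is optimal, since every $x$ with $Ax+v\le0$ is an equilibrium.

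\section{Implementation}\label{sec:impl}

Both reprojection algorithms of~\cite{nais} turn out to enforce Condition~\ref{c:new}, so they can be used unchanged. Their gains, however, are very different.

\paragraph{Fully-connected blocks.}
For $0<\epsilon<1/2$, Algorithm~1 of~\cite{nais} keeps the weights in
\[
\F(n,\epsilon)=\{A=-R^TR-\epsilon I:\ R\in\R^{n\times n},\ \|R^TR\|_F\le1-2\epsilon\}.
\]
For positive definite $M$ let $\|e\|_M=\sqrt{e^TMe}$, and define
\[
H(M)=\Big(\frac{\prod_iM_{ii}}{\det M}\Big)^{1/2},\qquad
G(n,\epsilon)=\Big(1+\frac1{n\epsilon^2}\Big)^{n/4}\le\exp\frac{1}{4\epsilon^2}.
\]

\begin{theorem}[Fully-connected gain]\label{th:fc}
Let $M=-A$ be symmetric with $0\prec hM\preceq I$. Put $H=H(M)$ and $\mu_i=\sup_k|w_i(k)|$. Then Condition~\ref{c:new} holds, and for every admissible activation
\begin{equation}\label{eq:det}
\|e(k)\|_M\le\|e(0)\|_M+\big(H+\sqrt{H^2-1}\big)\Big(\sum_i\frac{\mu_i^2}{M_{ii}}\Big)^{1/2}.
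\end{equation}
This applies to $A\in\F(n,\epsilon)$ with $h\le1$, and in that case
\begin{align}
\|e(k)\|&\le\frac{\|e(0)\|}{\sqrt\epsilon}+\frac{2\sqrt n}{\epsilon}\,G(n,\epsilon)\,\mu&&\text{for all drives},\label{eq:vary}\\
\|e(k)\|&\le\frac{\|e(0)\|}{\sqrt\epsilon}+\frac2\epsilon\,\|w\|&&\text{if $w$ is constant},\label{eq:const}\\
\|x(k)-x_\infty\|&\le\frac{(1-h\epsilon)^k}{\epsilon}\,\|(Ax(0)+v)_+\|&&\text{for ReLU and constant $v$}.\label{eq:rate}
\end{align}
\end{theorem}

\paragraph{Convolutional blocks.}
Algorithm~2 of~\cite{nais} is designed so that the vectorized convolution satisfies $\|I+A\|_\infty\le1-\epsilon$. This case is elementary.

\begin{proposition}[Convolutional gain]\label{pr:conv}
If $\|I+A\|_\infty\le1-\epsilon$ and $h\le1$, then Condition~\ref{c:new} holds. For every admissible activation, $\|e(k)\|_\infty\le\max\{\|e(0)\|_\infty,\mu/\epsilon\}$. Moreover, Eq.~\eqref{eq:rate} holds in the $\infty$-norm.
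\end{proposition}

\section{Worst-Case Examples}\label{sec:worst}

Fix $h\in(0,1]$. Let $\Gamma^*(n,\epsilon)$ be the supremum of $\Gamma$ over $\F(n,\epsilon)$. By Theorem~\ref{th:main}, this is the worst-case gain of actual ReLU blocks, and also of $\tanh$ blocks.

\begin{theorem}[Sharpness for varying inputs]\label{th:sharp}
Define $\vartheta=\vartheta(n,\epsilon)$ by
\[
\Gamma^*(n,\epsilon)=\frac{\sqrt n}{\epsilon}\Big(1+\frac1{n\epsilon^2}\Big)^{\vartheta n/4}.
\]
As $n\to\infty$ and $\epsilon\to0$, we have $0<\liminf\vartheta\le\limsup\vartheta\le1$. If in addition $n\epsilon^2\to0$ or $n\epsilon^2\to\infty$, then $\vartheta\to1$.
\end{theorem}

\begin{theorem}[Sharpness for constant inputs]\label{th:two}
Let $\eta>0$ and let $\epsilon$ be sufficiently small. There are $n$, a ReLU block with $A\in\F(n,\epsilon)$ and $B=I$, constant inputs $u\ne\bar u$ and a depth $K$ such that, from zero initial states,
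\[
\|x(K)-\bar x(K)\|>\frac{2-\eta}{\epsilon}\,\|u-\bar u\|.
\]
\end{theorem}

The Euclidean gain stated in~\cite{nais} for these blocks is at most $\|B\|/\epsilon$. For constant inputs it thus has to be doubled. For varying inputs and wide blocks, the normalized worst-case gain $\Gamma^*/\sqrt n$ is $\exp((1+o(1))/(4\epsilon^2))$.

\section{Conclusions}

Condition~\ref{c:new} describes exactly when a block with a shared matrix $A$ tolerates bounded perturbations at every stage. Both NAIS-Net implementations satisfy it, but only the convolutional one has a worst-case gain polynomial in $1/\epsilon$.

We have not determined the limit of $\vartheta$ when $n\epsilon^2$ is of order one. The necessity of Condition~\ref{c:new} is proved for varying drives only. In particular, we do not decide whether Condition~\ref{c:old} alone forces $\tanh$ blocks with a constant input to converge.

\newpage
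\begin{center}\Large\bf Supplementary Material\end{center}
\appendix

\section{Basic Definitions}

\subsection{Cited Results}
Beyond elementary linear algebra, we use two published results.
\begin{itemize}
\item[(F1)] \cite{swp} Let $\Sigma$ be a bounded set of $n\times n$ matrices whose finite products all have spectral radius at most some $\bar\rho<1$. Then there are $C$ and $\theta<1$ such that every product of $m$ members of $\Sigma$ has norm at most $C\theta^m$.
\item[(F2)] \cite{ccks} If $d\geq4$ is a power of $4$, there are orthogonal $d\times d$ matrices $U_1,\dots,U_{d/2}$ such that all entries of $U_s^TU_t$ are $\pm d^{-1/2}$ whenever $s\ne t$. These are real mutually unbiased bases.
\end{itemize}

\subsection{Path Length}
The \emph{length} of a trajectory $p(k+1)=(I+hAD_k)p(k)$, with $D_k\in\D$, is $\sum_kh\|D_kp(k)\|_1$. Its displacement is at most $\|A\|$ times its length. Let $\ell_A(p)$ be the supremum of the lengths of trajectories starting at $p$, and put $\Lambda(A)=\sup_{\|p\|=1}\ell_A(p)$.

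If $\Lambda(A)<\infty$, then $\ell_A$ is a supremum of seminorms with $h\|p\|_1\le\ell_A(p)\le\Lambda(A)\|p\|$, so it is a norm. Prefixing one step to a trajectory shows that
\begin{equation}\label{eq:dp}
\ell_A\big((I+hAD)p\big)+h\|Dp\|_1\le\ell_A(p)\qquad(D\in\D).
\end{equation}
Both $\|e(k)\|$ and the length of a finite trajectory are convex in each $D_t$ separately. Hence $\Gamma$ and $\ell_A$ are unchanged if $\D$ is replaced by $\D_{01}$.

\section{Stability Proofs}

\begin{lemma}[Realization]\label{le:real}
Every solution of Eq.~\eqref{eq:diff} with $e(0)=0$ and $D_k\in\D_{01}$ is the difference of two ReLU trajectories from $0$ whose drives differ by $w$. For ReLU and for $\tanh$, $\Gamma$ is the best constant in $\|e(k)\|\le\Gamma\mu$.
\end{lemma}
\begin{proof}
Any sequence of pre-activations $\bar z(k)$ is produced by the drive $\bar v(k)=\bar z(k)-A\bar x(k)$, defined recursively. For ReLU, take $\bar z_i(k)$ positive on the active units of $D_k$ and negative elsewhere, with modulus above $\|Ae(k)+w(k)\|_\infty$. By induction, the drive $\bar v+w$ produces the trajectory $\bar x+e$.

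For $\tanh$, it suffices by continuity to treat invertible $D_k\in\D$. Choose $\bar z(k)$ with $\tanh'(\bar z_i(k))=(D_k)_{ii}$. Then $e(k)$ is the derivative at $s=0$ of the state under the drive $\bar v+sw$. In both cases the best constant is at least $\Gamma$, and Eq.~\eqref{eq:diff} gives the reverse inequality.
\end{proof}

\begin{lemma}[Finite length]\label{le:len}
Condition~\ref{c:new} is equivalent to $\Lambda(A)<\infty$, and also to $\Lambda(A^T)<\infty$.
\end{lemma}
\begin{proof}
The rows of $J(D_t)$ outside $S$ are rows of $I$. So the matrix in Condition~\ref{c:new} is the product of the $I+hD_tA_{SS}$, with $D_t$ restricted to $S$. It has the same characteristic polynomial as the corresponding product of the $I+hA_{SS}D_t$. This follows by conjugation if $A_{SS}$ is invertible, and by continuity otherwise. Transposing shows that the condition holds for $A$ exactly when it holds for $A^T$. It remains to prove the first equivalence.

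Assume Condition~\ref{c:new}. It passes to principal submatrices, so by induction on $n$ we have $\Lambda(A_{SS})<\infty$ for every proper subset $S$, the empty set being trivial. If only units of $S$ are active during a segment, then $p_S$ evolves autonomously. Such a segment, started at $p$, has length at most $\Lambda(A_{SS})\|p\|$.

Cut a sequence in $\D_{01}$ into \emph{rounds}, ending each round as soon as every unit has been active in it. A round is a segment of the above kind followed by one step. Hence there is $C_0$ such that every round, finished or not, has length at most $C_0\|p\|$ when started at $p$. The transition matrices of finished rounds therefore form a bounded set, and all their products have spectral radius at most $\bar\rho$. By (F1), the total length is at most $\sum_{m\ge0}C_0C\theta^m\|p(0)\|$.

Conversely, let $\Lambda(A)<\infty$. Since $\Lambda(A_{SS})\le\Lambda(A)$ and there are finitely many $S$, it suffices to treat sequences in which every unit is active at some time. Let $s$ be the length of a trajectory along such a sequence. If unit $i$ is active at time $t$, then
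\[
|p_i(0)|\le|p_i(t)|+\|p(t)-p(0)\|\le(h^{-1}+\|A\|)\,s.
\]
Thus $s\ge c\,\ell_A(p(0))$, with $c>0$ independent of the sequence. Summing Eq.~\eqref{eq:dp} shows that the product has operator norm at most $1-c$ with respect to $\ell_A$. This bounds its spectral radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $e(0)=0$ and any vector $p$,
\[
\ip{p}{e(k)}=\sum_{t<k}\ip{hD_tJ(D_{t+1})^T\cdots J(D_{k-1})^Tp}{w(t)}.
\]
Since $J(D)^T=I+hA^TD$, the maximum over $\|w(t)\|_\infty\le1$ is the length of a trajectory for $A^T$ starting at $p$. Therefore $\Gamma=\Lambda(A^T)$, and Lemma~\ref{le:len} gives (a)$\Leftrightarrow$(b). Clearly (b) implies (c). Lemma~\ref{le:real} shows that (c) implies $\Gamma\le\gamma(1)+\zeta$, and it identifies the best constant.

Now assume (a)--(c). Taking the single matrix $D_1=I$ gives $\rho(I+hA)<1$, so $A$ is invertible. Let $\|\cdot\|_*$ be the dual norm of $\ell=\ell_{A^T}$. The stated bounds on it are dual to $h\|p\|_1\le\ell(p)\le\Gamma\|p\|$.

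\emph{Part 1.} Put $m_k=\max\{\|e(k)\|_*,\mu\}$ and $\underline d_k=\min_i(D_k)_{ii}$. If $\ell(p)=1$, then Eq.~\eqref{eq:dp} gives
\[
\ip{p}{e(k+1)}\le(1-h\|D_kp\|_1)\,m_k+h\|D_kp\|_1\,\mu .
\]
Also $\|D_kp\|_1\ge\underline d_k\|p\|\geq\underline d_k/\Gamma$. Hence
\begin{equation}\label{eq:decay}
m_{k+1}-\mu\le(1-h\underline d_k/\Gamma)(m_k-\mu),
\end{equation}
which implies Eq.~\eqref{eq:max}.

\emph{Part 2.} The pre-activation $z=Ax+v$ satisfies $z(t+1)=z(t)+hAz(t)_+$. Fix $k$, and put $z^0=z(k)-z(k)_+\le0$ and $p(t)=z(t)-z^0$. Then $z(t)_+=z(t)_+-z^0_+=D_tp(t)$ for some $D_t\in\D$. So $(p(t))_{t\geq k}$ is a trajectory starting at $z(k)_+$. With $\Lambda=\Lambda(A)$,
\[
\tau_k:=\sum_{t\ge k}h\|z(t)_+\|_1\le\Lambda\|z(k)_+\|\le\frac\Lambda h(\tau_k-\tau_{k+1}).
\]
Thus $x(k)$ converges, and $\|x(k)-x_\infty\|\le\tau_k\le\Lambda(1-h/\Lambda)^k\|z(0)_+\|$. The limit is an equilibrium by continuity.

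\emph{Part 3.} By Part~1, the entries of the pre-activation $Ae(k)+w(k)$ have modulus at most $r$. The pre-activation at $\bar x$ is zero. The inequality $\exp(2s)\ge1+2s$ gives $\tanh s\ge s/(1+s)$ for $s\geq0$. We may therefore take $\underline d_k\ge1/(1+r)$ in Eq.~\eqref{eq:decay}.
\end{proof}

\section{Proof of the Implementation Bounds}

\subsection{A Determinant Bound}
The \emph{orthogonality defect} of linearly independent vectors is the product of their norms divided by the volume of the parallelepiped they span. Adding an independent vector divides the defect by the sine of its angle to the previous span. The next lemma allows dependent vectors, so it is also a quantitative form of the theorem of~\cite{adw}.

\begin{lemma}\label{le:key}
Let $a_1,\dots,a_n$ be nonzero vectors in a Euclidean space, and let $H$ be the largest orthogonality defect of an independent subfamily. Suppose that $y(0)=0$ and
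\[
y(k+1)=y(k)+\sum_i\delta_i(k)a_i,\qquad\delta_i(k)=\lambda_i(k)\big(w_i(k)-\ip{a_i}{y(k)}\big),
\]
where $\lambda_i(k)\ge0$, $\sum_i\lambda_i(k)a_ia_i^T\preceq I$ and $|w_i(k)|\le\mu_i$. Put $\omega_i=\mu_i/\|a_i\|$. Then
\[
\|y(K)\|\le\big(H+\sqrt{H^2-1}\big)\|\omega\|\qquad\text{for all }K.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an extremal trajectory.} Fix $K$. The allowed controls $(\lambda,w)$ form a compact set, so we may choose them to maximize the norm of $y^*=y(K)$. Steps with $\lambda=0$ are allowed. Hence every point reachable in at most $K$ steps has norm at most $\|y^*\|$. Replacing any $\lambda_i(k)$ by zero preserves the constraints. In particular, we may assume that $\lambda_i(k)=0$ whenever $\delta_i(k)=0$.

Let $T_k=I-\sum_i\lambda_i(k)a_ia_i^T$ and $q_k=T_{k+1}\cdots T_{K-1}y^*$. The $T_k$ are symmetric with norm at most one, so $\|q_k\|\le\|y^*\|$. Replacing one $\lambda_j(k)$ by zero changes the endpoint to $y^*-\delta_j(k)T_{K-1}\cdots T_{k+1}a_j$. Its inner product with $y^*$ is at most $\|y^*\|^2$, whence
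\begin{equation}\label{eq:s1}
\delta_j(k)\ip{a_j}{q_k}\ge0.
\end{equation}

\emph{Step 2: ordering the units.} Say that unit $i$ moves at time $k$ if $\delta_i(k)\ne0$. We list the units that ever move by the time of their last move, latest first. Ties at time $k$ are broken as follows. Let $S$ be the set of unlisted units whose last move is at $k$, and put
\[
y^S=y(k)+\sum_{i\in S}\delta_i(k)a_i .
\]
This point is reachable in $k+1$ steps, so $\|y^S\|\le\|y^*\|$. The matrix with columns $\sqrt{\lambda_i(k)}\,a_i$ has norm at most one, and therefore
\[
\sum_{i\in S}\delta_i(k)\big(w_i(k)-\ip{a_i}{y^S}\big)
=\sum_{i\in S}\frac{\delta_i(k)^2}{\lambda_i(k)}-\Big\|\sum_{i\in S}\delta_i(k)a_i\Big\|^2\ge0.
\]
So some $j\in S$ satisfies
\begin{equation}\label{eq:s2}
\delta_j(k)\big(w_j(k)-\ip{a_j}{y^S}\big)\ge0.
\end{equation}
List this $j$ next, remove it from $S$, and repeat.

Relabel the units so that the list is $1,\dots,n'$. Let $V_j=\operatorname{span}(a_1,\dots,a_j)$, and let $r_j$ be the norm of the projection of $y^*$ onto $V_j$. Then $r_0=0$ and $r_{n'}=\|y^*\|$.

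\emph{Step 3: a recursion.} Fix $j$, together with the $k$ and $S$ from which it was selected. A unit that moves after time $k$, or that moves at time $k$ and is not in $S$, was listed before $j$. Hence $q_k-y^*$ and $y^S-y^*$ both lie in $V_{j-1}$. Since $q_k$ and $y^S$ have norm at most $\|y^*\|$, their projections onto $V_{j-1}$ have norm at most $r_{j-1}$.

Suppose $a_j\notin V_{j-1}$. Let $c_j$ and $s_j>0$ be the cosine and sine of its angle to $V_{j-1}$. Let $\xi_j$ be the coordinate of $y^*$ along the corresponding Gram--Schmidt unit vector. For both $y=q_k$ and $y=y^S$ we then have
\[
\big|\ip{a_j}{y}/\|a_j\|-s_j\xi_j\big|\le c_jr_{j-1}.
\]
Eqs.~\eqref{eq:s1} and~\eqref{eq:s2} now give
\[
-c_jr_{j-1}\le\operatorname{sign}(\delta_j(k))\,s_j\xi_j\le\omega_j+c_jr_{j-1}.
\]
As $r_j^2=r_{j-1}^2+\xi_j^2$, it follows that
\begin{equation}\label{eq:rec}
s_j^2r_j^2\le r_{j-1}^2+2c_j\omega_jr_{j-1}+\omega_j^2=(r_{j-1}+c_j\omega_j)^2+s_j^2\omega_j^2.
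\end{equation}
If $a_j\in V_{j-1}$, then $r_j=r_{j-1}$, and Eq.~\eqref{eq:rec} holds with the convention $s_j=1$, $c_j=0$.

\emph{Step 4: summation.} Let $\pi_j=s_1\cdots s_j$ and $\pi_0=1$. Multiplying Eq.~\eqref{eq:rec} by $\pi_{j-1}^2$ gives
$(\pi_jr_j)^2\le(\pi_{j-1}r_{j-1}+\pi_{j-1}c_j\omega_j)^2+\omega_j^2$.
By induction and the triangle inequality in $\R^2$,
\[
\pi_jr_j\le\sum_{i\le j}\pi_{i-1}c_i\omega_i+\Big(\sum_{i\le j}\omega_i^2\Big)^{1/2}\le\Big(\sqrt{1-\pi_j^2}+1\Big)\|\omega\|.
\]
The last step uses Cauchy--Schwarz and $\pi_{i-1}^2c_i^2=\pi_{i-1}^2-\pi_i^2$. Finally, $1/\pi_{n'}$ is the defect of an independent subfamily, so it is at most $H$.
\end{proof}

\subsection{Fully Connected Layers}
\begin{lemma}\label{le:frob}
If $Q\succeq0$ is $n\times n$, then $H(I+Q)\le(1+\|Q\|_F^2/n)^{n/4}$.
\end{lemma}
\begin{proof}
Assume $Q\ne0$. Let $\mathbb E$ denote the average over its eigenvalues $\lambda$, and put $a=\mathbb E\lambda$ and $b=\mathbb E\lambda^2=\|Q\|_F^2/n$. Define $\phi(s)=\log(1+sa)-\mathbb E\log(1+s\lambda)$. The AM--GM inequality for the diagonal of $I+Q$ gives $2\log H(I+Q)\le n\phi(1)$. By Cauchy--Schwarz, $\mathbb E[\lambda/(1+s\lambda)]\ge a^2/(a+sb)$ for $s\geq0$. Thus
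\[
\phi'(s)\le\frac{a}{1+sa}-\frac{a^2}{a+sb}=\frac{sa(b-a^2)}{(1+sa)(a+sb)}\le\frac{sb}{1+s^2b}.
\]
Integrating gives $\phi(1)\le\frac12\log(1+b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fc}]
Let $a_i$ be the columns of $M^{1/2}$. Their orthogonality defect is $H(M)$, and no subfamily has a larger one. In the variable $y=M^{1/2}e$, Eq.~\eqref{eq:diff} is the recursion of Lemma~\ref{le:key} with $\lambda_i(k)=h(D_k)_{ii}$. The constraint holds because $\sum_i\lambda_i(k)a_ia_i^T\preceq hM\preceq I$.

With the $D_k$ fixed, split the solution into its free and forced responses. The free response is nonincreasing in $\|\cdot\|_M$, since $0\preceq T_k\preceq I$. Lemma~\ref{le:key} bounds the forced response. This proves Eq.~\eqref{eq:det} and $\Gamma<\infty$, and hence Condition~\ref{c:new}.

For $A\in\F(n,\epsilon)$ we have $\epsilon I\preceq M\preceq I$, so $\sqrt\epsilon\|e\|\le\|e\|_M\le\|e\|$ and $M_{ii}\ge\epsilon$. Moreover, $M=\epsilon(I+Q)$ with $Q\succeq0$ and $\|Q\|_F\le1/\epsilon$. Since $H$ is scale invariant, Lemma~\ref{le:frob} gives $H(M)\le G(n,\epsilon)$, and Eq.~\eqref{eq:vary} follows.

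If $w$ is constant and $\Phi=J(D_{k-1})\cdots J(D_0)$, then
\begin{equation}\label{eq:phi}
e(k)=\Phi e(0)+(I-\Phi)M^{-1}w .
\end{equation}
Since $\Phi$ is nonexpansive in $\|\cdot\|_M$ and $\|M^{-1}w\|_M\le\|w\|/\sqrt\epsilon$, we obtain Eq.~\eqref{eq:const}.

Finally, for ReLU and constant $v$, the pre-activation satisfies $z(k+1)\le(I+hA)z(k)_+$ entrywise. Hence $\|z(k+1)_+\|\le(1-h\epsilon)\|z(k)_+\|$. Summing the increments $hz(t)_+$ over $t\ge k$ gives Eq.~\eqref{eq:rate}.
\end{proof}

\subsection{Convolutional Layers}
\begin{proof}[Proof of Proposition~\ref{pr:conv}]
By Eq.~\eqref{eq:diff}, $e_i(k+1)$ is a convex combination of $e_i(k)$ and $((I+A)e(k)+w(k))_i$. The latter has modulus at most $(1-\epsilon)\|e(k)\|_\infty+\mu$. This gives the bound on $e(k)$, and thus $\Gamma<\infty$ and Condition~\ref{c:new}. Since $\|I+hA\|_\infty\le1-h\epsilon$, the proof of Eq.~\eqref{eq:rate} applies in the $\infty$-norm.
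\end{proof}

\section{Analysis of the Worst-Case Examples}

Throughout, $\epsilon<1/4$, and $f_1,f_2,\dots$ denote the standard basis vectors.

\subsection{Reachable Sets}
Let $-A=M=\alpha LL^T$ with $A\in\F(n,\epsilon)$. Here $\alpha>0$, and $L$ is lower triangular with positive diagonal and rows $a_1,\dots,a_n$. Put $y=\alpha L^Te$. A step of Eq.~\eqref{eq:diff} with $D=f_jf_j^T$ is the \emph{move}
\[
y\mapsto y+h\alpha\big(w_j-\ip{a_j}{y}\big)a_j,\qquad|w_j|\le1,
\]
where $0<h\alpha\|a_j\|^2\le1$.

Let $\RR_j$ be the closure of the set reachable from $0$ by moves of units $1,\dots,j$, with $\RR_0=\{0\}$. It is symmetric about $0$, invariant under these moves, and contained in $\operatorname{span}(f_1,\dots,f_j)=\operatorname{span}(a_1,\dots,a_j)$. Also
\begin{equation}\label{eq:low}
\Gamma\ge\frac{\|y\|}{\alpha\|L\|}\qquad(y\in\RR_n).
\end{equation}

\begin{lemma}\label{le:pump}
(i) For $S\subseteq\{1,\dots,j\}$, the orthogonal projection onto $\{a_i:i\in S\}^\perp$ maps $\RR_j$ into itself.

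(ii) If $y'\in\RR_{j-1}$ and $t=(1+\ip{a_j}{y'})/L_{jj}$, then $\RR_{j-1}\pm tf_j\subseteq\RR_j$.
\end{lemma}
\begin{proof}
(i) Each move with $w_i=0$ is linear, and strictly shortens every vector that it does not fix. The product of these moves over $i\in S$ thus fixes $\{a_i:i\in S\}^\perp$ and has norm below one on $\operatorname{span}\{a_i:i\in S\}$. Its powers converge to the projection.

(ii) Moves of the units below $j$ commute with translations along $f_j$. So $\xi f_j\in\RR_j$ implies $\xi f_j+\RR_{j-1}\subseteq\RR_j$. Starting from $\xi f_j-y'$, move unit $j$ with $w_j=1$, and then apply (i) with $S=\{1,\dots,j-1\}$. The result is $\xi'f_j\in\RR_j$, where
\[
\xi'=\xi+h\alpha L_{jj}^2(t-\xi).
\]
Iterating from $\xi=0$ gives $tf_j\in\RR_j$. The other sign follows by symmetry.
\end{proof}

We also need two comparisons between widths:
\begin{equation}\label{eq:mono}
\Gamma^*(n+1,\epsilon)\ge\Gamma^*(n,\epsilon),\qquad\Gamma^*(sn,\epsilon)\ge\sqrt s\,\Gamma^*(n,\epsilon)\quad(s\in\mathbb N).
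\end{equation}
For the first, add an uncoupled unit with weight $-\epsilon$. For the second, replace $M-\epsilon I$ by $(M-\epsilon I)\otimes\frac1s\mathbf 1\mathbf 1^T$, where $\mathbf 1\in\R^s$. This preserves positive semidefiniteness and the Frobenius norm. If $(e,w,D)$ solves the original Eq.~\eqref{eq:diff}, then $(e\otimes\mathbf 1,w\otimes\mathbf 1,D\otimes I)$ solves the new one.

\subsection{Varying Inputs}
\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We have $\log G\ge\frac{\log2}4\min\{n,\epsilon^{-2}\}\to\infty$, so Eq.~\eqref{eq:vary} gives $\limsup\vartheta\le1$. For the lower bounds we may pass to a subsequence along which $n\epsilon^2$ converges in $[0,\infty]$.

\medskip\noindent\emph{Case 1: $n\epsilon^2\to0$.}
We use a small fraction of the units as shared relays, and let each remaining unit amplify the signal once. Fix an integer $m\ge2$, and put
\[
r=\lceil n/m\rceil,\qquad\kappa=(162\,m^2\epsilon\sqrt n)^{-1/2}.
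\]
The construction needs $r\ge2$ and $\kappa\ge1$, which hold eventually. Let $g_j=f_i$, where $1\le i\le r$ and $i\equiv j\pmod r$. Define the rows of $L$ by
\[
a_j=\kappa f_j\quad(j\le r),\qquad a_j=\kappa g_{j-1}+g_j+f_j\quad(r<j\le n).
\]
Then
\[
L=\begin{pmatrix}\kappa I&0\\\kappa P+P'&I\end{pmatrix},\qquad
L^{-1}=\begin{pmatrix}I/\kappa&0\\-P-P'/\kappa&I\end{pmatrix},
\]
where $P$ and $P'$ are $0$--$1$ matrices with one $1$ in each row and at most $m$ in each column. Their norms are at most $\sqrt m$, so $\|L\|\le3\kappa\sqrt m$ and $\|L^{-1}\|\le3\sqrt m$. With $\alpha=9m\epsilon$ we get
\[
M\succeq\epsilon I,\qquad\|M-\epsilon I\|_F\le81m^2\kappa^2\epsilon\sqrt n=\tfrac12 .
\]
Thus $-M\in\F(n,\epsilon)$.

We claim that, for $r\le j\le n$, some $y\in\RR_j$ satisfies $\ip{g_j}{y}\ge\kappa^{-1}(\kappa/2)^{j-r}$. For $j=r$, use Lemma~\ref{le:pump}(ii) with $y'=0$. For $j>r$, take the point $y'\in\RR_{j-1}$ given by the claim for $j-1$. The vector $\kappa g_j$ is one of the first $r$ rows and is orthogonal to $g_{j-1}$. By (i) we may therefore assume $\ip{g_j}{y'}=0$. By (ii), $-tf_j\in\RR_j$ for some $t\ge\kappa\ip{g_{j-1}}{y'}$. Using (i), project this point onto
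\[
\{\kappa g_{j-1},a_j\}^\perp=\{g_{j-1},\,g_j+f_j\}^\perp .
\]
We obtain $\frac t2(g_j-f_j)\in\RR_j$, which proves the claim.

Eq.~\eqref{eq:low} now gives
\begin{equation}\label{eq:narrow}
\epsilon\,\Gamma^*(n,\epsilon)\ge\frac{(\kappa/2)^{n-r-2}}{108\,m^{3/2}}.
\end{equation}
Since $\log(\kappa/2)=\frac14\log\frac1{n\epsilon^2}-O_m(1)$, we get $\liminf\vartheta\ge1-1/m$. Now let $m\to\infty$.

\medskip\noindent\emph{Case 2: $n\epsilon^2$ has a finite positive limit.}
Apply Eq.~\eqref{eq:narrow} with $m=2$ at width $n'=\lfloor cn\rfloor$, where the constant $c\in(0,1]$ is so small that $\kappa\ge4$. By Eq.~\eqref{eq:mono}, $\epsilon\,\Gamma^*(n,\epsilon)\ge2^{cn/2-O(1)}$. As $\log G=O(n)$, we get $\liminf\vartheta>0$.

\medskip\noindent\emph{Case 3: $n\epsilon^2\to\infty$.}
Here we use many weak couplings with mixed signs. Fix $q\in(0,1)$ and a large power $d$ of $4$, and put $m=d/2$. Extend the matrices $U_s$ of (F2) periodically, with period $m$. For $d$ large we can define $\tau>0$ by
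\begin{equation}\label{eq:tau}
\tau\sqrt d\,\sum_{j=1}^{m-1}q^{2j}=1+\frac\tau2 .
\end{equation}
Set
\[
\nu=\frac\tau{1-q},\qquad\varphi=(1+\nu)^2d\tau^2\,\frac{1+q^2}{1-q^2},\qquad T=\Big\lfloor\frac{(1-2\epsilon)^2}{\epsilon^2\varphi}\Big\rfloor .
\]
As $d\to\infty$ we have $\tau\sqrt d\to(1-q^2)/q^2$, and so $\varphi\to q^{-4}-1$.

Let $N$ be the lower triangular $T\times T$ Toeplitz matrix with diagonal $\tau/2$ and $j$-th subdiagonal $\tau q^j$. Then $\|N\|\le\nu$ and $N+N^T=\tau\Omega$, where $\Omega=(q^{|s-t|})_{s,t}$. The matrix $\Omega$ is positive semidefinite, being an autoregressive covariance matrix, and $\|\Omega\|_F^2\le T(1+q^2)/(1-q^2)$. With $U=\operatorname{diag}(U_1,\dots,U_T)$, take
\[
L=U^T\big((I+N)\otimes I_d\big)U,\qquad\alpha=\epsilon .
\]
This $L$ is lower triangular with diagonal $1+\tau/2$, and $\|L\|\le1+\nu$. The matrix $LL^T-I$ is orthogonally similar to $(\tau\Omega+NN^T)\otimes I_d\succeq0$. Since $\|NN^T\|_F\le\nu\tau\|\Omega\|_F$, its squared Frobenius norm is at most $T\varphi$. Hence $-M\in\F(dT,\epsilon)$.

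Define $Y_j>0$ by $L_{jj}Y_j=1+\sum_{i<j}|L_{ji}|Y_i$. By induction and Lemma~\ref{le:pump}(ii), $\RR_j$ contains $\sum_{i\le j}\pm Y_if_i$ for every choice of signs.

Let $\beta_s$ be the least $Y_j$ in the $s$-th block of $d$ indices. We always have $\beta_s\ge(1+\tau/2)^{-1}$. For $s>m$ and $1\le j<m$, each row of the block $\tau q^jU_s^TU_{s-j}$ has absolute sum $\tau q^j\sqrt d$. Thus
\[
(1+\tau/2)\,\beta_s\ge\tau\sqrt d\sum_{j=1}^{m-1}q^j\beta_{s-j}\qquad(s>m).
\]
By Eq.~\eqref{eq:tau} and induction, $\beta_s\ge q^{m-s}/(1+\tau/2)$ for all $s$.

Eventually $n\ge dT$. Eq.~\eqref{eq:low} and Eq.~\eqref{eq:mono}, with $\lfloor n/(dT)\rfloor\geq n/(2dT)$ copies, then give
\[
\frac{\epsilon\,\Gamma^*(n,\epsilon)}{\sqrt n}\ge\frac{q^{m-T}}{(1+\tau/2)(1+\nu)\sqrt{2dT}} .
\]
Since $\log G\le1/(4\epsilon^2)$, we obtain $\liminf\vartheta\ge4\log(1/q)/\varphi$. Let $d\to\infty$ and then $q\to1$. The proof is complete because $4\log(1/q)/(q^{-4}-1)\to1$.
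\end{proof}

\subsection{Constant Inputs}
\begin{proof}[Proof of Theorem~\ref{th:two}]
\emph{Step 1: an activation pattern.} We use the classical fact that projections onto slowly turning lines rotate a vector with little loss of norm. Choose $N\ge3$ with $\cos^N(\pi/N)>1-\eta$, and let $g_i=(\cos\frac{i\pi}N,\sin\frac{i\pi}N)$. Define $F:\R^2\to\R^N$ by $(F\xi)_i=\sqrt{2/N}\,\ip{g_i}{\xi}$. It is an isometry, since $\sum_{i=1}^Ng_ig_i^T=\frac N2I$. Put
\[
M=\epsilon I+\frac{I-FF^T}{2\sqrt N},\qquad w=Fg_0 .
\]
Then $M\succeq\epsilon I$, $\|M-\epsilon I\|_F<\frac12$, $\|w\|=1$ and $M^{-1}w=w/\epsilon$.

With $A=-M$, the matrix $J(I-f_if_i^T)$ is self-adjoint for the $M$-inner product and has spectrum in $[0,1]$. Its powers converge to the $M$-orthogonal projection onto its fixed line $\R M^{-1}f_i$, namely
\[
P_i=M^{-1}f_if_i^T/(M^{-1})_{ii}.
\]
As $\epsilon\to0$ we have $\epsilon M^{-1}\to FF^T$, and hence $P_iF\to Fg_ig_i^T$. Since $g_N=-g_0$,
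\[
P_N\cdots P_1w\to-\cos^N(\pi/N)\,w .
\]
For every small $\epsilon$ there is therefore a finite sequence $D_0,\dots,D_{K-1}\in\D_{01}$ whose product $\Phi=J(D_{K-1})\cdots J(D_0)$ satisfies
\begin{equation}\label{eq:two}
\|(I-\Phi)M^{-1}\|>(2-\eta)/\epsilon .
\end{equation}
As in Lemma~\ref{le:real}, some drive $\bar v(k)$ produces this pattern from $x(0)=0$, with all pre-activations nonzero.

\emph{Step 2: producing the pattern with a constant input.} We add $K$ units that act as a clock. Let $C=\operatorname{diag}(c_1,\dots,c_K)$ with distinct $c_l\in(\epsilon,\frac12)$, chosen so close to $\epsilon$ that $\|\operatorname{diag}(M,C)-\epsilon I\|_F<\frac12$. The recursion
\[
\xi(k+1)=\xi(k)+h(\mathbf 1-C\xi(k))_+,\qquad\xi(0)=0,
\]
has the positive pre-activations $(1-hc_l)^k$. Its first $K$ increments form a multiple of a Vandermonde matrix, so $\xi(1),\dots,\xi(K)$ are linearly independent. Choose a matrix $W$ with $W\xi(k)=\bar v(0)-\bar v(k)$ for $1\le k<K$.

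For $t>0$ consider the ReLU block with $A=-M_t$, $B=I$ and $b=0$, where
\[
M_t=\begin{pmatrix}M&tW\\tW^T&C\end{pmatrix}+t\|W\|I,
\]
and give it the constant input $\bar u=(\bar v(0),\mathbf 1/t)$. For small $t$ we have $-M_t\in\F(N+K,\epsilon)$. Write the state as $(x,\xi/t)$. By positive homogeneity,
\begin{align*}
x(k+1)&=x(k)+h\big(\bar v(0)-(M+t\|W\|I)x(k)-W\xi(k)\big)_+,\\
\xi(k+1)&=\xi(k)+h\big(\mathbf 1-(C+t\|W\|I)\xi(k)-t^2W^Tx(k)\big)_+ .
\end{align*}
At $t=0$ these equations have the pattern $\operatorname{diag}(D_k,I)$ for $k<K$, and no pre-activation vanishes. By continuity the same holds for small $t>0$.

The map from the input to the state at depth $K$ is then affine near $\bar u$. By Eq.~\eqref{eq:phi}, its linear part is $(I-\Phi_t)M_t^{-1}$, where $\Phi_t$ is the ordered product of the matrices $I-h\operatorname{diag}(D_k,I)M_t$. As $t\to0$, this linear part tends to a block diagonal matrix with upper block $(I-\Phi)M^{-1}$. By Eq.~\eqref{eq:two}, its norm exceeds $(2-\eta)/\epsilon$ for small $t$. A suitable $u$ near $\bar u$ completes the proof.
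\end{proof}

\end{document}
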